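# Polynomial-Time Model-Free Learning for Nonlinear Zero-Sum Games with a Representable, Exponentially Stable Equilibrium

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies continuous-time nonlinear zero-sum games with unknown dynamics, when fixed linear-in-weights networks can represent the equilibrium but not necessarily any intermediate policy. We assume that the equilibrium closed loop is exponentially stable, the critic basis is $C^3$, the data also excite the products of actor basis functions, and the Riccati solution of the linearized game is available. First, for exact data and exact representation, the $K$ weights are shown to follow from at most $K$ rounds of linear elimination. Then, a weighted least-squares iteration is given for approximation and measurement errors of size $\varepsilon$. If $\varepsilon$ and the Riccati error are below an inverse polynomial in the problem constants, it starts from zero, stops after $O(K\log(1/\varepsilon))$ steps, and has uniform value error $\varepsilon\log(1/\varepsilon)$ up to a polynomial factor. Finally, the problem is proved NP-hard under randomized reductions if the stability is only asymptotic, or if the data satisfy only the usual excitation condition.**

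## I. Introduction

Nonlinear $H_\infty$ control can be posed as a zero-sum game between a controller and a disturbance. The equilibrium is given by the stabilizing solution of the Hamilton-Jacobi-Isaacs (HJI) equation [2]. Grid methods for this equation have a cost exponential in the state dimension, so the solution is usually sought in a small parametric family.

For known dynamics, a two-loop policy iteration is given in [3]. Wu and Luo [4] update both players simultaneously and identify the update with Newton's method. Model-free versions are developed for linear games in [5], and for nonlinear games in [6] and by Zhang, Zhao, Zhu and Chen [1]. In [1], both inputs are explored, and critic, actor and disturbance networks are fitted by least squares (LS). The analysis lets the networks grow until they represent each iterate, and it inherits the outer convergence from a local Newton argument. The simulation in [1] suggests something stronger. It uses nine weights, chosen only to represent the equilibrium, and the equilibrium is found. This raises a basic question: *if the networks represent only the equilibrium, can it be found from data, globally and efficiently?*

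To our knowledge, existing results do not answer this question. Recent convergence theorems concern linear games [7], grid schemes [8], viscous equations without a fixed basis [9], or one-player problems with a bound on the evaluation error of each policy [10]. Convex formulations [11] rely on having one player. Power series methods [12], [13] recover only the Taylor expansion at the origin. In discrete time, efficient algorithms typically assume that the function class is closed under Bellman updates [14]. With only the optimal value representable, learning is NP-hard even for one player, because the informative states are hard to find [15].

In this paper, the question is answered for informative data. Suppose that the equilibrium is exponentially stable, the critic basis is $C^3$, the products of actor basis functions are excited, and the Riccati solution of the linearized game is given.

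1. With exact data and representation, the nonconvex equations for the weights reduce to a sequence of linear ones (Theorem 1).
2. With inverse-polynomially small errors, a reweighted form of the LS update in [1] finds the equilibrium in polynomially many operations (Theorem 2). It needs no initial guess for the weights, no representation of intermediate policies and no grid.
3. If the stability is only asymptotic, or the excitation is only that of [1], no polynomial-time method exists unless NP = RP (Theorem 3).

The algorithmic tools are borrowed. The elimination is the ElimLin procedure of algebraic cryptanalysis [16]. The robust version is a bounding-ellipsoid estimator [17], with the trace weighting of second-order filters [18] and the volume argument of the ellipsoid method. The new point is that these procedures cannot stall on an HJI equation.

Section II states the game and the assumptions. The algorithms and their analysis are in Section III. Section IV gives examples, including the hard ones, and Section V concludes.

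## II. Preliminary

### A. Continuous-time nonlinear zero-sum game

Consider

$$\dot x=f(x)+g(x)u+k(x)w,\qquad r(x,u,w)=Q(x)+|u|^2-|w|^2,$$

where $x\in\mathbb R^n$, the functions $f,g,k,Q$ are smooth, and $f(0)=0$. The control minimizes $\int_0^\infty r\,dt$ and the disturbance maximizes it. A known control weight $R$ and attenuation level $\gamma$ have been absorbed by rescaling $u$ and $w$. The HJI equation and the equilibrium policies are

$$Q+\nabla V^{*T}f-\tfrac14|g^T\nabla V^*|^2+\tfrac14|k^T\nabla V^*|^2=0,\tag{1}$$

$$u^*=-\tfrac12g^T\nabla V^*,\qquad w^*=\tfrac12k^T\nabla V^*.\tag{2}$$

Completing squares gives, for all $u$ and $w$,

$$\nabla V^{*T}(f+gu+kw)+r(x,u,w)=|u-u^*|^2-|w-w^*|^2.\tag{3}$$

Write $f^*=f+gu^*+kw^*$. Throughout, $B\ge2$ is a known bound, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle N,Z\rangle=\operatorname{tr}(NZ)$. For $a\in\mathbb R^l$, put $\|a\|_l=|a|/\sqrt l$.

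*Assumption 1:* There is $U\in C^2(\mathbb R^n)$ with $U(0)=0$, $U\ge|x|^2/B$ and $\|\nabla^2U\|\le B$. Equation (1) has a $C^2$ solution near $\Omega=\{U\le1\}$ with $V^*(0)=0$ and $\nabla V^*(0)=0$. On $\Omega$, the quantities $|f|,\|g\|,\|k\|,|u^*|,|w^*|$ are at most $B$, $|f^*|\le B|x|$, and

$$\nabla U^Tf^*\le-|x|^2/B.\tag{4}$$

This is the Lyapunov form of exponential stability. The set $\Omega$ need not be small, and the learner does not know $U$. The matrix $P=\frac12\nabla^2V^*(0)$ is the stabilizing solution of the Riccati equation of the game linearized at the origin.

### B. Least-squares method to the HJI equation

Take three networks

$$V_W=W_c^T\phi_c(x),\qquad u_W=W_u^T\phi_u(x),\qquad w_W=W_w^T\phi_w(x),$$

and stack their weights in $W\in\mathbb R^K$, $K\ge3$. Define the linear map $HW=\frac12\nabla^2V_W(0)$.

*Assumption 2:* The bases $\phi_u,\phi_w$ are continuous, and $\phi_c$ is $C^3$ with $\phi_c(0)=0$ and $\nabla\phi_c(0)=0$. For every $\delta\in\mathbb R^K$, the derivatives of $V_\delta$ of orders 0 to 3, the functions $u_\delta$ and $w_\delta$, and $\|H\delta\|_F$ are bounded by $B|\delta|$ on the convex hull of $\Omega$. There is $W^*$ with $|W^*|\le\frac12$ such that, on $\Omega$,

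$$|V_{W^*}-V^*|,\ \ |\nabla V_{W^*}-\nabla V^*|,\ \ |u_{W^*}-u^*|,\ \ |w_{W^*}-w^*|,\ \ \|HW^*-P\|_F\ \le\ \varepsilon .$$

The bound on $|W^*|$ is a normalization of the bases. Substituting the networks into (3) leaves the residual

$$\begin{aligned}e(W;x,u,w)&=\nabla V_W^T(f+gu+kw)+r-|u-u_W|^2+|w-w_W|^2\\&=Q(x)+\theta(x,u,w)^TW+W^TN(x)W,\end{aligned}\tag{5}$$

where $N$ is symmetric and

$$\theta^TW=\nabla V_W^T(f+gu+kw)+2u_W^Tu-2w_W^Tw,\qquad W^TNW=|w_W|^2-|u_W|^2.$$

The data are $l$ trajectory segments, not necessarily consecutive, on which the state, both inputs and the cost are measured. Let $\xi_j,\theta_j,N_j$ be the time averages of $Q,\theta,N$ on segment $j$. They require no model, since $\nabla V_W^T\dot x$ integrates to an increment of $V_W$. Put

$$e_j(W)=\xi_j+\theta_j^TW+W^TN_jW.$$

Let $\mathbf e=(e_j)_j$, let $\Theta(W)$ be its Jacobian, and let $N[Z]=(\langle N_j,Z\rangle)_j$. Note that

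$$(\theta+2NW)^T\delta=\nabla V_\delta^T(f+gu+kw)+2u_\delta^T(u-u_W)-2w_\delta^T(w-w_W).\tag{6}$$

The differences $u-u_W$ and $w-w_W$ are the exploration signals of [1]. Hence, for segments of equal length, the update of [1] is the Gauss-Newton step

$$W_{i+1}=\arg\min_W|\mathbf e(W_i)+\Theta(W_i)(W-W_i)|^2,\tag{7}$$

as in [6]. The excitation condition of [1] is a lower bound on $\Theta^T\Theta/l$. We use a condition that also involves $N$.

*Assumption 3:* The segments lie in $\Omega$ and have $|u|,|w|\le B$. There is $\kappa\ge1$ such that, for all $\delta\in\mathbb R^K$, symmetric $Z$, $x\in\Omega$ and $|u|,|w|\le B$,

$$|\theta(x,u,w)^T\delta+\langle N(x),Z\rangle|\le\kappa\,\big\|(\theta_j^T\delta+\langle N_j,Z\rangle)_j\big\|_l.\tag{8}$$

The measured values $\hat\xi_j,\hat\theta_j$ and the symmetric $\hat N_j$ have errors at most $\varepsilon$ in the Euclidean or Frobenius norm. Hats denote quantities formed from them.

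*Remark 1:* Condition (8) is persistence of excitation for the regressor $(\theta,N)$, in a form that allows linear dependence among its entries. Data satisfying it with $l\le K^2$ and $\kappa=2l$ exist for every plant and basis. Indeed, choose points whose regressors form a basis of maximal determinant in the span of all regressors. By Cramer's rule, every regressor is a combination of these with coefficients at most 1 in modulus. Short segments from nearby interior points give coefficients at most 2. We do not claim that such data are always easy to find.

## III. A Globally Convergent Model-Free Approach to the HJI Equation

### A. Model-free learning by elimination

Suppose first that $\varepsilon=0$. Then $W^*$ solves the quadratic system $\mathbf e(W)=0$. Some combinations of these equations may be linear. After they are solved and substituted, further combinations may become linear.

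**Algorithm 1** Elimination

1. Let $\mathcal A_0=\{W:HW=P\}$ and $i=0$.
2. Find all combinations $\sum_j\mu_je_j$ whose restriction to $\mathcal A_i$ is affine. Let $\mathcal A_{i+1}$ be their common zero set in $\mathcal A_i$.
3. If $\mathcal A_{i+1}=\mathcal A_i$, return any point of it. Otherwise increase $i$ and repeat step 2.

Step 2 is linear algebra. On a general quadratic system this procedure stalls at once. Theorem 1 shows that here it stops only at the equilibrium.

### B. NN-based implementation with errors

When $\varepsilon>0$, exact cancellation is not available. We replace $\mathcal A_i$ by an ellipsoid

$$\mathcal E_i=\{W:(W-W_i)^T\Lambda_i(W-W_i)\le1\},$$

and treat the quadratic term omitted in (7) as an error whose size is determined by $\mathcal E_i$. Let $\hat P$ satisfy $\|\hat P-P\|_F\le\rho/2$, and put $\sigma=15B^2\varepsilon$. In the formulas below, $HW$ and $\hat P$ are regarded as vectors.

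**Algorithm 2** Weighted LS iteration

1. Let $W_0=0$, $\Lambda_0=I$ and $i=0$.
2. With $\hat\Theta_i=\hat\Theta(W_i)$, compute

$$\begin{aligned}
\Sigma_i&=l\sigma^2I+\big[\operatorname{tr}(\hat N_j\Lambda_i^{-1}\hat N_{j'}\Lambda_i^{-1})\big]_{j,j'},\\
G_i&=\hat\Theta_i^T\Sigma_i^{-1}\hat\Theta_i+I+\rho^{-2}H^TH,\\
\Lambda_{i+1}&=\big(1-\tfrac1K\big)\Lambda_i+\tfrac1{4K}G_i,\\
W_{i+1}&=W_i-\tfrac1{4K}\Lambda_{i+1}^{-1}\big(\hat\Theta_i^T\Sigma_i^{-1}\hat{\mathbf e}(W_i)+W_i+\rho^{-2}H^T(HW_i-\hat P)\big).
\end{aligned}$$

3. If $\det\Lambda_{i+1}<4\det\Lambda_i$, return $\hat W=W_i$. Otherwise increase $i$ and repeat step 2.

As in [1], there is one loop, and the three networks are updated together. The weight $\Sigma_i^{-1}$ favors the combinations of equations that are nearly linear on $\mathcal E_i$. Precisely, the ridge regression identity $a^T(\lambda I+\mathcal M\mathcal M^T)^{-1}a=\min_Y\{\lambda^{-1}|a+\mathcal MY|^2+|Y|^2\}$ gives

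$$a^T\Sigma_i^{-1}a=\min_{Z=Z^T}\Big\{\sigma^{-2}\|a+\hat N[Z]\|_l^2+\|\Lambda_i^{1/2}Z\Lambda_i^{1/2}\|_F^2\Big\}.\tag{9}$$

### C. Uniform convergence analysis

*Theorem 1:* Let Assumptions 1–3 hold with $\varepsilon=0$. Algorithm 1 stops after at most $K$ strict reductions of $\mathcal A_i$. Every point $W$ of the final set satisfies $(V_W,u_W,w_W)=(V^*,u^*,w^*)$ on $\Omega$.

*Theorem 2:* There is an absolute constant $c$ with the following property. Let Assumptions 1–3 hold, put $\chi=BK\kappa$, and suppose

$$\|\hat P-P\|_F\le\rho/2,\qquad 0<4\varepsilon\le\rho\le\chi^{-c}.$$

Then Algorithm 2 stops after at most $1+K\log_2(B/\varepsilon)$ iterations, each taking $O((K+l+n)^4)$ arithmetic operations. On $\Omega$, its output satisfies

$$|V_{\hat W}-V^*|\le\chi^c\,\varepsilon\log\tfrac1\varepsilon,\qquad|u_{\hat W}-u^*|,\ |w_{\hat W}-w^*|\le\chi^c\big(\varepsilon\log\tfrac1\varepsilon\big)^{2/3}.\tag{10}$$

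The idea of both proofs is as follows. If no progress is possible, then every remaining critic error changes along the equilibrium flow at a rate quadratic in the remaining gradient errors. Gradients are bounded by the power $2/3$ of the values, so this rate has order $4/3$ in the values. Errors that are small near the origin therefore cannot grow anywhere in $\Omega$.

Write $\Omega_r=\{U\le r^2\}$ for $0<r\le1$. Assumption 1 gives, on $\Omega$,

$$|x|^2/B\le U\le B|x|^2/2,\qquad|x|/B^2\le|\nabla U|\le B|x|.\tag{11}$$

The lower bound on $|\nabla U|$ follows from (4) and $|f^*|\le B|x|$.

*Lemma 1:* If $|v|\le S$ and $\|\nabla^3v\|\le M$ on $\Omega_r$, with $M>0$, then on $\Omega_r$

$$|\nabla v|\le80B^4S/r+25M^{1/3}S^{2/3}.$$

*Proof:* Fix $x\in\Omega_r$. We claim that there is a unit vector $\nu_0$ such that $x+t\nu\in\Omega_r$ whenever $|\nu|=1$, $\nu^T\nu_0\ge\frac13$ and $0\le t\le r/(2B^4)$.

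If $U(x)\ge r^2/4$, then $|\nabla U(x)|\ge r/B^3$ by (11). With $\nu_0=-\nabla U(x)/|\nabla U(x)|$,

$$U(x+t\nu)\le U(x)-\frac{tr}{3B^3}+\frac{Bt^2}2\le U(x).$$

If $U(x)<r^2/4$, then $|\nabla U(x)|\le B^{3/2}r/2$. Taylor's formula gives $U(x+t\nu)\le r^2$ in every direction, so any $\nu_0$ works.

For such $\nu$ and $0<h\le r/(4B^4)$, the quotient $\big(-3v(x)+4v(x+h\nu)-v(x+2h\nu)\big)/(2h)$ differs from $\nabla v^T\nu$ by at most $Mh^2$. Thus $|\nabla v^T\nu|\le4S/h+Mh^2$.

For any unit vector $\zeta$, the vector $\nu_0+\zeta/2$ has length at most $\frac32$ and an admissible direction. Hence $|\nabla v^T\zeta|\le5(4S/h+Mh^2)$. Take $h=\min\{r/(4B^4),(S/M)^{1/3}\}$, or let $h\to0$ if $S=0$. ■

*Lemma 2:* Let $M\ge1$. Let $\mathcal V$ be a family of $C^3$ functions with $v(0)=0$, $\nabla v(0)=0$, $\|\nabla^2v(0)\|\le\tau$, and $\|\nabla^3v\|\le M$ on the convex hull of $\Omega$. Put $D(x)=\sup_{v\in\mathcal V}|\nabla v(x)|$, and suppose

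$$|\nabla v^Tf^*|\le MD^2+\eta\quad\text{on }\Omega,\text{ for all }v\in\mathcal V.\tag{12}$$

There is $C=(BM)^{O(1)}$ such that, if $\tau\le1/C$ and $0<\eta\le1/C$, then on $\Omega$

$$|v|\le C\eta\log\tfrac1\eta,\qquad D\le C\big(\eta\log\tfrac1\eta\big)^{2/3}.$$

*Proof:* Let $S(r)=\sup_{v\in\mathcal V}\max_{\Omega_r}|v|$, which is nondecreasing. Along $\dot x=f^*(x)$, (4) and (11) give

$$\tfrac d{dt}\sqrt U\le-\sqrt U/B^2.\tag{13}$$

So a point of $\Omega_{r'}$ enters $\Omega_r$, for $r<r'$, within time $B^2\log(r'/r)$. The right side of (12) is bounded on $\Omega$, so $S$ is continuous on $(0,1]$.

Let $0<r_0\le r\le1$. Taylor's formula at the origin gives $S(r_0)\le\tau Br_0^2+MB^{3/2}r_0^3$. Follow a point of $\Omega_r$ until it enters $\Omega_{r_0}$, and integrate (12) using $z=\sqrt U$ as the variable. By (13) and Lemma 1 applied on $\Omega_z$,

$$S(r)\le S(r_0)+B^2\int_{r_0}^r\Big[M\big(80B^4S(z)/z+25M^{1/3}S(z)^{2/3}\big)^2+\eta\Big]\frac{dz}z .$$

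Hence, for some $1\le C_0=(BM)^{O(1)}$,

$$S(r)\le C_0\Big[(\tau+r_0)r_0^2+\frac{S(r)^2}{r_0^2}+S(r)^{4/3}\log\frac1{r_0}+\eta\log\frac1{r_0}\Big].\tag{14}$$

We choose $C_0$ so that the first term also bounds $S(r_0)$.

Set $\bar S=8C_0\eta\log(1/\eta)$ and $r_0^2=8C_0\bar S$. If $\tau$ and $\eta$ are below a sufficiently large negative power of $2C_0$, then

$$\eta\le r_0\le1,\qquad64C_0^2(\tau+r_0)\le1,\qquad8C_0\bar S^{1/3}\log(1/\eta)\le1.$$

Consequently, whenever $S(r)\le\bar S$, each of the four terms on the right of (14), including the factor $C_0$, is at most $\bar S/8$. Thus $S(r)\le\bar S$ implies $S(r)\le\bar S/2$. Since $S(r_0)\le\bar S/8$ and $S$ is continuous, $S(1)\le\bar S/2$. Lemma 1 with $r=1$ now bounds $D$. ■

The next lemma shows that a stalled algorithm has found the equilibrium.

*Lemma 3:* Let Assumptions 1–3 hold with $\varepsilon>0$, and let $s\ge1$ and $\rho\ge0$. For a $K\times K$ matrix $L$, put $\mathcal D=\{Ly:|y|\le1\}$, and let $\bar W\in W^*+\mathcal D$. Suppose that for each $\delta\in\mathcal D$ there is a symmetric $Y$ with

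$$|\delta|\le s,\quad\|H\delta\|_F\le s\rho,\quad\|Y\|_F\le s,\quad\|\hat\Theta(\bar W)\delta+\hat N[LYL^T]\|_l\le s\varepsilon.\tag{15}$$

There is $C=(\chi s)^{O(1)}$ such that, if $\rho,\varepsilon\le1/C$, then for all $\delta\in\mathcal D$, on $\Omega$,

$$|V_\delta|\le C\varepsilon\log\tfrac1\varepsilon,\qquad|u_\delta|,\ |w_\delta|\le C\big(\varepsilon\log\tfrac1\varepsilon\big)^{2/3}.$$

*Proof:* We have $\|L\|\le s$ and $|\bar W|\le2s$. So $Z=LYL^T+\bar W\delta^T+\delta\bar W^T$ satisfies $\|Z\|_F\le5s^3$. The last expression in (15) is $\|(\hat\theta_j^T\delta+\langle\hat N_j,Z\rangle)_j\|_l$, and removing the hats changes it by at most $6s^3\varepsilon$.

Put $\eta_0=7\kappa s^3\varepsilon$, which we may assume is at most 1. By (8) and (6), for $x\in\Omega$ and $|u|,|w|\le B$,

$$\big|\nabla V_\delta^T(f+gu+kw)+2u_\delta^T(u-u_{\bar W})-2w_\delta^T(w-w_{\bar W})+\langle N,LYL^T\rangle\big|\le\eta_0.\tag{16}$$

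The expression is affine in $(u,w)$. Comparing opposite values of each input gives

$$|g^T\nabla V_\delta+2u_\delta|\le\eta_0,\qquad|k^T\nabla V_\delta-2w_\delta|\le\eta_0.\tag{17}$$

Let $D=\max_{\delta\in\mathcal D}|\nabla V_\delta|$ and $\beta=(BD+\eta_0)/2$. Then $|u_\delta|,|w_\delta|\le\beta$ for every $\delta\in\mathcal D$. This has two consequences.

First, since $\bar W-W^*\in\mathcal D$, both $|u^*-u_{\bar W}|$ and $|w^*-w_{\bar W}|$ are at most $\varepsilon+\beta$.

Second, write $Y=\sum_a\lambda_ay_ay_a^T$ with orthonormal $y_a$. Then

$$|\langle N,LYL^T\rangle|\le\sum_a|\lambda_a|\,\big||w_{Ly_a}|^2-|u_{Ly_a}|^2\big|\le s\sqrt K\beta^2.$$

Now take $(u,w)=(u^*(x),w^*(x))$ in (16). With $M=7s\sqrt KB^2$,

$$|\nabla V_\delta^Tf^*|\le\eta_0+4\beta(\varepsilon+\beta)+s\sqrt K\beta^2\le MD^2+M\eta_0.$$

Apply Lemma 2 to $\{V_\delta:\delta\in\mathcal D\}$ with $\tau=2s\rho$ and $\eta=M\eta_0$. This bounds $V_\delta$ and $D$, and hence $\beta$. ■

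*Proof of Theorem 1:* Each $\mathcal A_i$ is an affine space containing $W^*$, and each strict reduction lowers its dimension. Let the final set be $W^*+T$, and let $L$ be the orthogonal projector onto $T$.

The combination $\mu^T\mathbf e$ is affine on $W^*+T$ exactly when $L(\sum_j\mu_jN_j)L=0$. This means that $\mu$ is orthogonal to the subspace $\mathcal N=\{N[LYL]:Y=Y^T\}$. Since the algorithm has stopped, every such combination vanishes on $W^*+T$. So every $\mu\perp\mathcal N$ is orthogonal to $\Theta(W^*)T$, that is, $\Theta(W^*)T\subset\mathcal N$.

Hence there is a linear map $\delta\mapsto Y$ on $T$ with $\Theta(W^*)\delta+N[LYL]=0$. Also $H\delta=0$ on $T$. Therefore (15) holds with $\bar W=W^*$, $\rho=0$, some fixed $s$, and every $\varepsilon>0$. Letting $\varepsilon\to0$ in Lemma 3 shows that $V_\delta$, $u_\delta$ and $w_\delta$ vanish on $\Omega$ for all $\delta\in T$. ■

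*Proof of Theorem 2:* (a) *The ellipsoids contain the ball $\mathcal B=\{|W-W^*|\le\varepsilon/B\}$.* Let $W\in\mathcal B$. Then $|W|\le1$, and the errors in Assumption 2 are at most $2\varepsilon$ for $W$. In particular $\|HW-\hat P\|_F\le\rho$. Subtracting (3) from (5) gives

$$|e(W;x,u,w)|\le6B^2\varepsilon+16B\varepsilon\le14B^2\varepsilon.$$

Measurement errors add at most $3\varepsilon$, so $\|\hat{\mathbf e}(W)\|_l\le\sigma$.

Clearly $W\in\mathcal E_0$. Suppose $W\in\mathcal E_i$. Put $a(W)=\hat{\mathbf e}(W_i)+\hat\Theta_i(W-W_i)$ and

$$\Phi(W)=\big(1-\tfrac1K\big)(W-W_i)^T\Lambda_i(W-W_i)+\tfrac1{4K}\big(a^T\Sigma_i^{-1}a+|W|^2+\rho^{-2}\|HW-\hat P\|_F^2\big).$$

For $Z=(W-W_i)(W-W_i)^T$, we have $a+\hat N[Z]=\hat{\mathbf e}(W)$ and $\|\Lambda_i^{1/2}Z\Lambda_i^{1/2}\|_F\le1$. So (9) gives $a^T\Sigma_i^{-1}a\le2$, and therefore $\Phi(W)\le1$.

The nonnegative quadratic $\Phi$ has minimizer $W_{i+1}$ and Hessian $2\Lambda_{i+1}$. Hence $(W-W_{i+1})^T\Lambda_{i+1}(W-W_{i+1})\le\Phi(W)\le1$, that is, $W\in\mathcal E_{i+1}$.

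(b) *Number of iterations.* If index $i$ is reached, then $\det\Lambda_i\ge4^i$. Since $\mathcal B\subset\mathcal E_i$, comparing volumes gives $\det\Lambda_i\le(B/\varepsilon)^{2K}$. Thus $i\le K\log_2(B/\varepsilon)$. The cost per iteration is read from step 2.

(c) *Accuracy.* At the final index $i$, let $L=\Lambda_i^{-1/2}$, and let $\lambda$ be the largest eigenvalue of $LG_iL$. Then

$$4>\frac{\det\Lambda_{i+1}}{\det\Lambda_i}\ge\big(1-\tfrac1K\big)^{K-1}\frac\lambda{4K}\ge\frac\lambda{12K}.$$

So $\delta^TG_i\delta\le48K$ for all $\delta=Ly$ with $|y|\le1$. By the definition of $G_i$ and (9), with $Y=L^{-1}ZL^{-1}$, condition (15) holds for $\bar W=W_i$ and $s=105B^2\sqrt K$. By (a), $W_i-W^*\in\mathcal D$. Lemma 3 applied to $\delta=W_i-W^*$, together with Assumption 2, gives (10). ■

*Remark 2:* The accuracy $\rho$ required of the Riccati solution does not shrink with $\varepsilon$. Moreover, $\hat P$ says nothing about the weights in $\ker H$, so it is not an initial guess in the sense of Newton's method. Each iteration uses only its own data. A fresh batch may therefore be collected at every step, as in [1], provided it satisfies Assumption 3.

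*Remark 3:* Let $\zeta$ denote the policy bound in (10). By (3), under $u=u_{\hat W}$ and any disturbance that keeps the state in $\Omega$ on $[0,T]$,

$$\int_0^T(Q+|u|^2)\,dt\le\int_0^T|w|^2dt+V^*(x(0))-V^*(x(T))+T\zeta^2.$$

## IV. Examples

### A. A wrong limit of the unweighted iteration

Take $n=1$, $g=1$ and $k=\sqrt5$. Let $\psi$ be smooth, even and zero near the origin, with $0\le\psi'(x)\le4x/5$ for $x\ge0$ and $\psi'(2)=\psi'(4)=1$. Put

$$V^*=x^2-\tfrac52\psi,\qquad p=(V^*)',\qquad f=-x-2p,\qquad Q=xp+p^2\ge0.$$

Then (1) holds, $f^*=-x$ and $P=1$. Use the critic $x^2+a\psi$. Its Taylor series at the origin does not depend on $a$.

To compute by hand, tie the actors to the critic by (2), and shrink the segments to the points $x=2$ and $x=4$. With $b=a+\frac52$, the residuals are

$$e_1=b(b-2),\qquad e_2=b(b-4).$$

The map (7) has a fixed point at $b=\frac52$, with derivative $\frac12$ there. So the Riccati solution $a=0$ is an attracting wrong limit. Elimination finds the linear equation $e_1-e_2=2b=0$, which gives the equilibrium.

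### B. Intractable games

We now show that the two main hypotheses cannot be relaxed to their customary forms.

*Theorem 3:* Consider the following two classes of games with data. In both, Assumption 2 holds with $\varepsilon=0$, and $B$, $K$, $l$ and the input dimensions are polynomial in $n$. The bases, $P$ and the data are supplied to any requested precision.

(a) The functions $f,g,k,Q$ are explicitly given polynomials of degree at most 9. Assumptions 1 and 3 hold with polynomial $\kappa$, except that (4) is weakened to $\nabla U^Tf^*\le-|x|^8/B$.

(b) Assumption 1 holds, and the dynamics are accessible only through the data. In place of (8), the data satisfy the excitation condition of [1] at every $W$, in the form

$$\|\Theta(W)\delta\|_l\ge\frac{|\delta|}{\operatorname{poly}(n)(1+|W|)}\qquad\text{for all }\delta.\tag{18}$$

Unless NP = RP, neither class admits a randomized polynomial-time algorithm that, with probability $2/3$, finds $V^*$ at all coordinate unit vectors to within $1/3$.

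We use the theorem of Valiant and Vazirani [19], as in [15]: unless NP = RP, no randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula. The first step is a lifting in the style of Sherali and Adams [20].

*Lemma 4:* From a 3-CNF formula with a unique satisfying assignment $y^*$, one can build in polynomial time a 0/1 matrix $A$, with $n$ columns, at most $n^3$ rows and at most three ones per row, such that:

(i) $A\vartheta=\mathbf 1$ for some $\vartheta\in\{0,1\}^n$ that has $y^*$ as a known subvector;

(ii) $Az\ne0$ for every nonzero $z\in\{0,\pm1\}^n$.

*Proof:* Index the columns by the Boolean functions $F$ that depend on at most four variables. Include a row for each set of at most three such functions whose sum is identically 1. Also include the row $\{F\}$ whenever $F$ is implied by a single clause. Then $\vartheta_F=F(y^*)$ satisfies (i).

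Let $Az=0$ with $z\in\{0,\pm1\}^n$. The first kind of row gives $z_0=z_1=0$ and $z_{1-F}=-z_F$. It also gives $z_{F+F'}=z_F+z_{F'}$ for disjoint events $F,F'$ on a common set $I$ of at most four variables. So $z$ defines consistent signed measures $\mu_I$ on $\{0,1\}^I$. Each has total mass zero and takes values in $\{0,\pm1\}$. Hence each is zero or the difference of two distinct unit point masses.

If $z\ne0$, then $\mu_{\{j\}}\ne0$ for some variable $j$. For every $I\ni j$, the measure $\mu_I$ is then a unit mass at some $\alpha_I$ minus a unit mass at some $\alpha'_I$, and these points differ at $j$. By consistency, they are the restrictions of two distinct global assignments $\alpha$ and $\alpha'$.

Suppose $\alpha$ violates a clause. Let $I$ consist of $j$ and the variables of that clause, and let $F$ be the complement of the event $\{\alpha_I\}$. The clause implies $F$, so $z_F=0$. But $\mu_I(F)=-1$, a contradiction. The same argument applies to $\alpha'$. So there are two satisfying assignments, contrary to the hypothesis. ■

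Let $\mathcal P$ be the set of pairs $a<b$ of columns that share a row, and let $\iota_a$ be the coordinate unit vectors. Define

$$c_{ab}=x_ax_b(x_a+x_b),\qquad d(x)=\sum_{\mathcal P}c_{ab}(x_b^2\iota_a+x_a^2\iota_b)+|x|^4A^TAx,$$

$$\Gamma(x)=x^Td(x)=\sum_{\mathcal P}c_{ab}^2+|x|^4|Ax|^2.$$

*Lemma 5:* $\Gamma(x)\ge\lambda_0|x|^6$, where $\lambda_0=1/(16n^9)$.

*Proof:* By homogeneity, assume $\max_a|x_a|=1$. Two consecutive values among $0,|x_1|,\dots,|x_n|$ differ by at least $1/n$. Call the entries above this gap large. Let $z_a=\operatorname{sign}x_a$ for large entries and $z_a=0$ otherwise. By (ii), some row has $(Az)_{\rm row}\ne0$.

If this row contains two large entries of the same sign, then $|c_{ab}|\ge2/n^3$ for that pair. Otherwise it contains exactly one large entry $x_a$, and its other entries satisfy $|x_a+x_b|\ge1/n$. If one of them has $|x_b|\ge1/(4n)$, then $|c_{ab}|\ge1/(4n^3)$. If none does, then $|Ax|\ge1/(2n)$.

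In all cases $\Gamma\ge1/(16n^6)$, while $|x|^6\le n^3$. ■

*Proof of Theorem 3:* *The game.* Give each player one input for each pair in $\mathcal P$. Put $M_0=96n^{12}$, and take the columns of $g$ and $k$ to be

$$g_{ab}=(1-c_{ab})(x_b\iota_a-x_a\iota_b),\qquad k_{ab}=(1+c_{ab})(x_b\iota_a-x_a\iota_b).$$

Let

$$f=-|x|^2d+\tfrac23\Gamma x,\qquad Q=\tfrac23M_0|x|^2\Gamma+|x|^8\,\mathbf 1^TAx,\qquad U=|x|^2.$$

These depend only on $A$. By Lemma 5 and $|\mathbf 1^TAx|\le3n^3|x|$, we have $Q\ge n^3|x|^8$ on the unit ball $\Omega$. The columns of $g$ and $k$ are orthogonal to $x$. So, for all inputs,

$$\dot U=-\tfrac23|x|^2\Gamma\le-\tfrac23\lambda_0|x|^8.$$

We claim that

$$V^*=|x|^2(M_0+\vartheta^Tx)\tag{19}$$

solves (1). For pairs in $\mathcal P$ we have $\vartheta_a\vartheta_b=0$, so $(x_b\vartheta_a-x_a\vartheta_b)^2=x_b^2\vartheta_a+x_a^2\vartheta_b$. Using $A\vartheta=\mathbf 1$,

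$$\tfrac14|k^T\nabla V^*|^2-\tfrac14|g^T\nabla V^*|^2=|x|^4\sum_{\mathcal P}c_{ab}(x_b\vartheta_a-x_a\vartheta_b)^2=|x|^4\vartheta^Td-|x|^8\,\mathbf 1^TAx.$$

Also $\nabla V^{*T}f=-\frac23M_0|x|^2\Gamma-|x|^4\vartheta^Td$. Adding $Q$ to these two expressions proves the claim. All trajectories tend to the origin, so (3) shows that $V^*$ is the value of the game. We have $P=M_0I$ and $V^*(\iota_a)=M_0+\vartheta_a$. Hence values accurate to $1/3$ reveal $y^*$.

Take $\phi_c=(|x|^2,|x|^2x_1,\dots,|x|^2x_n)$, and let $\phi_u=\phi_w$ list the monomials of degree at most 6. After scaling the bases by a polynomial in $n$, Assumption 2 holds with $\varepsilon=0$ and polynomial $B$.

*The data.* Each function $h=\theta^T\delta+\langle N,Z\rangle$ is a polynomial of degree at most 12 in $(x,u,w)$. Consider the points $(\frac34\iota_1,0,0)+\alpha/100$, where $\alpha$ ranges over the nonnegative multi-indices of order at most 12. There are polynomially many of them; call their number $l$.

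Let $h_{\max}$ be the maximum of $|h|$ on these points. Newton's interpolation formula bounds the coefficients of $h$ by $\operatorname{poly}(n)h_{\max}$. Hence $|h|,|\nabla h|\le C_1h_{\max}$ for $x\in\Omega$ and $|u|,|w|\le B$, where $C_1=\operatorname{poly}(n)$.

From each point, run the system with constant inputs for an inverse-polynomial time, so short that the state moves by less than $\min\{0.1,1/(2C_1)\}$. The segments stay in $\frac12<|x|<1$. Each time average of $h$ is within $h_{\max}/2$ of the starting value. This gives (8) with $\kappa=2C_1\sqrt l$. If the running time is also below half the convergence radius of the solutions' Taylor series, the data can be computed in time polynomial in $n$ and the number of bits. This proves (a).

*Part (b).* Let $\omega$ be a smooth radial cutoff with values in $[0,1]$, equal to 1 for $|x|\le\frac14$ and 0 for $|x|\ge\frac12$. Replace $f$ and $Q$ by

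$$f-\frac{2M_0\,\omega}{2M_0+3\vartheta^Tx}\,x,\qquad Q+2M_0\,\omega|x|^2.$$

Since $x^T\nabla V^*=|x|^2(2M_0+3\vartheta^Tx)$, the function (19) still solves (1). Now $\dot U\le-\omega|x|^2-\frac23\lambda_0|x|^8$, so (4) holds with polynomial $B$. The data are unchanged, so they can still be computed without knowing $\vartheta$.

It remains to prove (18). This is a property of the data, so we may use the game of part (a). Put $t=\kappa\|\Theta(W)\delta\|_l$. By (8), the expression (6) is bounded by $t$. As before, (17) follows with $t$ in place of $\eta_0$.

Write $V_\delta=|x|^2(b_0+b^Tx)$, and let $\hat x$ be a unit vector parallel to $b$, arbitrary if $b=0$. At $x=\pm\hat x$, the gradient $\nabla V_\delta=(2b_0+3b^Tx)x$ is orthogonal to the columns of $g$ and $k$. So $|u_\delta|,|w_\delta|\le t/2$ there. Taking $u=w=0$ in (6) and using Lemma 5,

$$\tfrac13\lambda_0\,\big|2b_0\pm3|b|\big|\le t(1+2B|W|).$$

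Hence $b_0$ and $b$ are bounded by $\operatorname{poly}(n)(1+|W|)t$. By (17), the same type of bound holds for $u_\delta$ and $w_\delta$ on $\Omega$. By interpolation it holds for their coefficients. This is (18). ■

*Remark 4:* In both classes $\mathbf e(W)=\Theta(\frac{W+W^*}2)(W-W^*)$, so by (18) the data determine $W^*$ uniquely. The obstacle is purely computational.

*Remark 5:* The second player is essential in (a). Without the disturbance, $N\preceq0$. Under the remaining hypotheses of (a), for $x_0\in\Omega$, the number $V^*(x_0)$ is then the optimal value of the semidefinite program

$$\max\ V_W(x_0)\quad\text{subject to}\quad\xi_j+\theta_j^TW+\langle N_j,Z\rangle=0\ \ \text{for all }j,\qquad Z\succeq WW^T.$$

Indeed, $(W^*,W^*W^{*T})$ is feasible. For any feasible pair, (8) gives $e(W;\cdot)=\langle N,WW^T-Z\rangle\ge0$. Integrating along the optimal trajectory yields $V_W(x_0)\le V^*(x_0)$. This is the familiar convexity of the one-player problem [11].

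## V. Conclusion

For an exponentially stable equilibrium, a $C^3$ critic basis and data satisfying (8), the networks need to represent only the equilibrium. Given the Riccati solution, the weights then follow by linear elimination, and a weighted LS iteration tolerates inverse-polynomial errors. With only asymptotic stability, or only the usual excitation condition, the problem is NP-hard under randomized reductions. The results require a smooth solution of the HJI equation and measured disturbances, and the exponent $c$ has not been optimized. Designing explorations that achieve (8) for general plants is not addressed here.
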